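\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nd}[1]{\lVert#1\rVert_{(d)}}
\newcommand{\nk}[1]{\lVert#1\rVert_{(k)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Learning a Gaussian Conditional Random Field from Scattered Input Effects under Arbitrarily Many Hidden Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a conditional Gaussian graphical model without a low-rank assumption on its hidden confounders. The confounders may be arbitrary in number and in the outputs they affect. In exchange, different outputs must be directly affected by sufficiently different sets of inputs. These sets are unknown. For $p$ outputs, degrees below $d$ and no hidden mediators of the inputs, we show that $O(d+\log p)$ suitably placed inputs with generic effects identify the graph, and that this order is necessary. Our main result is a polynomial-time estimator that is exact in the population and recovers the signed graph from finite samples. It assumes a well-conditioned precision matrix, sub-Gaussian residuals, and input effects of comparable size that satisfy small-overlap and restricted eigenvalue type conditions. It also tolerates hidden mediators of low rank that are incoherent. When the effects are placed and signed at random and there are no mediators, $O(d\log(ep/d))$ inputs suffice, although each acts on a small constant fraction of all outputs. The error rate in that setting is minimax optimal when $p/d$ exceeds a constant.
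\end{abstract}

\section{Introduction}

Graphical models are used to tell direct relationships from indirect ones, and hidden variables are the main obstacle to doing so. The usual remedy for undirected models is to assume that the hidden variables are few and that each affects many observed variables. The precision matrix is then sparse plus low-rank, and the two parts can be separated \citep{CPW}. The assumption fails when there are many confounders, or when each of them affects only a few variables.

Many datasets also contain inputs, such as genetic variants, which act on the variables of interest. \citet{FJM} extended the low-rank plus sparse approach to this setting. Their estimator learns one set of latent factors, which covers both the mediators of the inputs and the confounders of the outputs. They found in simulations that conditioning lets it handle more latent variables. They also noted that their assumptions on those variables are restrictive next to the assumptions of instrumental variable methods. Such methods allow arbitrary confounding. For whole networks, however, they typically need an instrument that acts on each output alone, and hence at least as many inputs as outputs.

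We show that arbitrary confounding can be handled with far fewer inputs than outputs, without knowing which input acts on which output, and without any input being specific to one output. Three results make this precise.

The first is a combinatorial condition on the targets of the inputs. When there are no mediators and the effect sizes are generic, it identifies every graph with degrees below $d$. It can be met with $O(d+\log p)$ inputs, and no smaller order is possible (Theorem~\ref{thm:id}).

The second and main result is a polynomial-time estimator (Theorem~\ref{thm:main}). It requires a well-conditioned precision matrix and input effects that are scattered in a sense made precise below. Rank and incoherence conditions are imposed on the mediators only. The confounders enter the error bound through one sub-Gaussian constant. For random sparse effects and no mediators, the estimator needs $O(d\log(ep/d))$ inputs. If these explain a constant share of the variance, the sample size is also logarithmic in $p$ (Corollary~\ref{cor:random}).

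The third result consists of lower bounds for that random setting. They show that the error rate is optimal, and that substantially fewer inputs would require many more samples (Theorem~\ref{thm:lower}).

\section{Problem Statement}

\subsection{Setup}

We observe inputs $Y_Z\in\R^m$ and outputs $Y_X\in\R^p$, with $p\ge2$. The hidden variables $Y_H$ take values in an arbitrary space and act through an unknown function $f$ with values in $\R^p$:
\begin{equation}\label{model}
Y_X\mid Y_Z,Y_H\sim\mathcal N\left\{-S^{-1}\left(S_{ZX}^TY_Z+f(Y_H)\right),\,S^{-1}\right\},
\qquad \E[f(Y_H)\mid Y_Z]=L_Z^TY_Z .
\end{equation}
The matrix $S\in\R^{p\times p}$ is positive definite, and its zeros define the graph of the outputs given $Y_Z$ and $Y_H$. The matrix $S_{ZX}\in\R^{m\times p}$ holds the direct effects of the inputs. The matrix $L_Z\in\R^{m\times p}$ holds the effects that pass through hidden \emph{mediators}. The remainder $f(Y_H)-L_Z^TY_Z$ is the effect of the \emph{confounders}. It need not be Gaussian and its covariance may have full rank. If $f(Y_H)$ is centred and independent of the inputs, as is assumed in Mendelian randomisation, then $L_Z=0$.

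The model of \citet{FJM} is the case in which $f$ is linear and $(Y_X,Y_H)$ is jointly Gaussian given $Y_Z$. There, $h$ latent variables give $\operatorname{rank}L_Z\le h$. Our $L_Z$ is a regression coefficient and differs from their $L_{ZX}$.

We write $M_j$ for the $j$th column of a matrix $M$, and $\norm{M}_2$ for its largest singular value. Every column of $S$ has at most $d\le p$ non-zero entries, the diagonal included. The set of inputs that act directly on output $j$ is $Z_j$, and $Z_J=\bigcup_{j\in J}Z_j$. In the quantitative results, each $Z_j$ has about $k$ elements and each direct effect has size about $\alpha/\sqrt k$. Thus $k$ is a positive integer and $\alpha$ is the joint strength of the inputs of one output. Put
\[
A=S_{ZX}/\alpha,\qquad L=L_Z/\alpha,\qquad \Theta=(A+L)S^{-1}.
\]
Then $\E[Y_X\mid Y_Z]=-\alpha\Theta^TY_Z$. From $n$ samples with second moment matrices $\Sigma_Z^n$ and $\Sigma_{ZX}^n$, least squares gives the estimate $\hat\Theta=-\alpha^{-1}(\Sigma^n_Z)^{-1}\Sigma^n_{ZX}$. Finally, for $s\in\R^p$ and $y\in\R^m$, let
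\[
\nd{s}=\norm{s}_2+\norm{s}_1/\sqrt d,\qquad \nk{y}=\norm{y}_2+\norm{y}_1/\sqrt k .
\]

\subsection{Goal}\label{goal}

The residual covariance of the outputs says nothing about the graph in \eqref{model}. For any $S\succeq I/2$, let $f(Y_H)\sim\mathcal N(0,2S^2-S)$ be independent of $Y_Z$. Then
\begin{equation}\label{mask}
Y_X\mid Y_Z\sim\mathcal N(-\alpha\Theta^TY_Z,\,2I).
\end{equation}
The graph must therefore be read from $\Theta$. Since $\Theta$ is unchanged when $S$, $A$ and $L$ are multiplied by a common factor, our target is the matrix $B$ with columns
\[
B_j=S_j/S_{jj}.
\]
It has the same signs as $S$. It also determines the partial correlations, which equal $-\operatorname{sign}(B_{ij})\sqrt{B_{ij}B_{ji}}$. There are two questions.
\begin{itemize}
\item \emph{Identifiability}: how many inputs are needed for $\Theta$ to determine $B$ when the sets $Z_j$ are unknown?
\item \emph{Consistency}: can $B$ then be estimated in polynomial time from few samples?
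\end{itemize}

\subsection{Previous Work}

\subsubsection*{Low-rank plus sparse decompositions}

The consistency theorems of \citet{CPW} and \citet{FJM} bound the rank and coherence of the whole latent component. They also assume irrepresentability and require at least order $p$ samples. \citet{HKZ} give weaker conditions for the underlying matrix decomposition, and \citet{PS} allow indefinite latent components and contaminated samples. All of these rely on low rank. Unlike our results, they do not need informative inputs.

\subsubsection*{Instrumental variables and interventions}

For a single exposure, \citet{Kang} and \citet{Guo} allow unknown invalid instruments under majority and plurality rules. \citet{PP} identify one sparse equation from fewer valid instruments than predictors, using a search over subsets. For networks, \citet{CRZZ} assume known exclusive instruments for every node. \citet{CLSP} allow unknown targets in an acyclic graph, but still need valid instruments for each node. \citet{HEH} and \citet{backshift} learn confounded cyclic models from few experiments. Each of their experiments perturbs many variables by separate random amounts. An input in \eqref{model} supplies only one vector, a row of $\Theta$.

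\subsubsection*{Dictionary learning}

When $L=0$, recovering $S$ from $AS^{-1}$ is a dictionary learning problem. \citet{SWW} solve it for any invertible matrix when $A$ is random with density $O(p^{-1/2})$. In that case $O(p\log p)$ rows suffice \citep{Adamczak}. \citet{SQW} allow constant density with polynomially many rows. \citet{KGB} proposed a convex heuristic for the factorisation with $S$ sparse and positive definite, in the context of power grids. \citet{RAD} recover such an $S$ from logarithmically many rows. They assume that the covariance of the rows of $A$ is known, and their error vanishes only as $m$ grows. We know of no earlier polynomial-time method with a guarantee of exact recovery when $m<p$ and the targets are unknown.

Our estimator borrows several ideas. Optimising linear functionals under an $\ell_1$ criterion on $\Theta s$ comes from \citet{SWW}, and refining a rough solution by a convex programme from \citet{SQW}. The refinement combines the square-root lasso \citep{BCW} with a penalty on invalid instruments \citep{Kang}. The mediators are removed by alternating thresholding, as in \citet{Netrapalli}.

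\subsection{Suggested Estimator}\label{estimator}

Suppose for the moment that $L=0$. Then $\Theta S_j=A_j$, so each column of $S$ is a combination of outputs that responds to few inputs. We will show that the nearly sparse vectors $s$ with $\norm{\Theta s}_1\le\sqrt k$ form, up to a small error, a cross-polytope whose vertices are multiples of the columns of $S$. Positive definiteness ensures that some coordinate function always exposes a vertex with a margin. It also tells us which output each vertex belongs to.

The estimator takes $d,k,\alpha$ and a constant $\kappa\ge1$ as tuning parameters. The constants $\delta,\lambda,C_1,C_2$ depend only on $\kappa$ and are fixed in Appendix~\ref{app:main}. Put $\omega=\delta^{1/6}$ and $\rho=\delta^{1/100}$. Steps 1 and 2 use an orthogonal projector $\hat P$ on $\R^m$ and the matrix $\Phi=(I-\hat P)\hat\Theta$. Without mediators, $\hat P=0$ and Step 3 is omitted.

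\paragraph{Step 1: locating the targets.}
For $l=1,\dots,p$, construct a vector $\hat V_l$ and a set of inputs $R_l$ as follows. Let $\mathcal B$ be the convex set of all $s\in\R^p$ such that
\begin{equation}\label{body}
\nd{s}\le2\kappa,\qquad
\min_{\norm{y}_1\le\sqrt k}\norm{\Phi s-y}_2\le\omega,\qquad
\norm{(\Phi s)_{R_{l'}}}_2\le\omega^{1/3}\ \text{ for } l'<l .
\end{equation}
For each $i$, form the cap $\mathcal F_i=\{s\in\mathcal B: s_i\ge\max_{s'\in\mathcal B}s'_i-\rho\}$. Let $\hat V_l$ be any point of a cap with the smallest $\ell_\infty$ diameter, and set
\[
R_l=\{t:|(\Phi\hat V_l)_t|>1/(2\kappa^2\sqrt k)\}.
\]
At the end, reorder the pairs $(\hat V_l,R_l)$ so as to maximise $\prod_i|(\hat V_i)_i|$.

\paragraph{Step 2: estimating the neighbourhoods.}
For each output $i$, compute
\begin{equation}\label{fine}
(\hat B_i,\hat G_i)\in\operatorname*{arg\,min}_{s\in\R^p,\ y\in\R^m,\ s_i=1}\
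\norm{(I-\hat P)(\hat\Theta s-y)}_2+\frac{\norm{y_{R_i^c}}_1}{\sqrt k}+\lambda\frac{\norm{s}_1}{\sqrt d}.
\end{equation}
The vector $\hat G_i$ estimates $G_i=A_i/S_{ii}$.

\paragraph{Step 3: removing the mediators.}
This step uses three more tuning parameters, defined in Section~\ref{consistency}: a coherence bound $\xi$, a sparsity measure $g$ and the noise level $\eta$. Start from $W_1=\hat\Theta$ and $\varepsilon_0=1/d$. For $q=1,\dots,\lceil\log_2(1/\eta)\rceil$, set
\begin{equation}\label{schedule}
\Delta_q=C_1(g\varepsilon_{q-1}+\sqrt p\,\eta),\qquad
\varepsilon_q=C_2(\xi\Delta_q/\delta+\eta).
\end{equation}
Let $\hat P$ project onto the left singular vectors of the matrix $W_q$ whose singular values exceed $\Delta_q/\delta$. Run Step 1 if $q=1$, and run Step 2 in every round. Obtain $\bar B$ and $\bar G$ by zeroing the entries of $\hat B$ and $\hat G$ of magnitude at most $\varepsilon_q$, and put $W_{q+1}=\hat\Theta\bar B-\bar G$. Return the last $\hat B$.

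\section{Theoretical Analysis}

All proofs are in the supplementary materials that follow the Discussion.

\subsection{Identifiability}

If two outputs have the same inputs, an edge between them can be absorbed into the direct effects. The sets $Z_j$ must therefore differ. The next result shows that a modest difference is enough. It requires no genericity or eigenvalue condition on $S$.

\begin{theorem}[Identifiability]\label{thm:id}
Let $2\le d\le p$. Consider the models \eqref{model} in which $L_Z=0$ and every column of $S$ has at most $d$ non-zero entries.
\begin{enumerate}[(a)]
\item Suppose that
\begin{equation}\label{hall}
|Z_J\setminus Z_i|\ge\min(|J|,d)\qquad\text{whenever } i\in J \text{ and } |J|\ge2 .
\end{equation}
Fix any $S$. For Lebesgue almost all values of the non-zero entries of $S_{ZX}$, every model in the class that has the same regression of $Y_X$ on $Y_Z$, and no more direct effects in total, has the same $B$. Patterns satisfying \eqref{hall} exist whenever $m\ge8d+64\log p$.
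\item Suppose that $m<\max(d-1,\log_2p)$. For every $S_{ZX}$ there is a model with $S=I$ whose law of $Y_X$ given $Y_Z$ also arises from a model in the class with a non-empty graph and no more direct effects.
\end{enumerate}
\end{theorem}

Condition \eqref{hall} is of the same type as the matching conditions used in the sparsest basis problem \citep{HM}. Theorem~\ref{thm:id} gives neither an efficient algorithm nor stability under noise. We turn to these next.

\subsection{Consistency}\label{consistency}

Let $P$ and $Q$ be the orthogonal projectors onto the column space and the row space of $L$. Both are zero when there are no mediators.

\begin{assumption}[Graph]\label{a1}
The eigenvalues of $S$ lie in $[1/\kappa,\kappa]$, and each column of $S$ has at most $d$ non-zero entries.
\end{assumption}

\begin{assumption}[Scattered effects]\label{a2}
For all $i\ne j$, all $s\in\R^p$ with $x=S^{-1}s$, and all sets $T$ of at most $k$ inputs:
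\begin{enumerate}[(a)]
\item $k\le|Z_j|\le\kappa k$ and $|Z_i\cap Z_j|\le\delta k$, and the non-zero entries of $\sqrt k\,A$ have magnitudes in $[1,\kappa]$;
\item $\norm{(I-P)Ax}_2\ge\kappa^{-1}\norm{s}_2-\delta\nd{s}$ and $\norm{Ax}_2\le\kappa\nd{s}$;
\item $\norm{(Ax)_T}_2^2\le\kappa\norm{x}_\infty\norm{x}_2+\delta^2\nd{s}^2$.
\end{enumerate}
\end{assumption}

Part (b) is a restricted eigenvalue condition. It plays the role of instrument relevance. Part (c) says that a combination of many columns of $A$ with small coefficients cannot concentrate on $k$ inputs.

\begin{assumption}[Mediators]\label{a3}
Every $k$-sparse $y$ satisfies $\norm{Py}_2\le\delta\norm{y}_2$. All columns of $Q$ and of $QS^{-1}$ have Euclidean norm at most $\xi$. Each input has at most $b$ targets, and
\[
\xi g\le\delta^3,\qquad\text{where } g=\sqrt b\,(d+\sqrt k).
\]
\end{assumption}

This is a condition of the form ``coherence times sparsity is small'', as in \citet{FJM}, but it concerns the mediators alone. When $L=0$ it holds with $\xi=0$, and we then omit Step 3.

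\begin{theorem}[Consistency]\label{thm:main}
For every $\kappa\ge1$ there are constants $\delta,C>0$ for which the following holds. Suppose that Assumptions~\ref{a1}--\ref{a3} are satisfied. Condition on the inputs of the $n$ samples, and assume that:
\begin{enumerate}[(a)]
\item $\Sigma_Z^n\succeq I/\kappa$;
\item the residuals $\zeta=Y_X-\E[Y_X\mid Y_Z]$ of the samples are independent, and each satisfies $\E e^{\langle s,\zeta\rangle}\le e^{\sigma^2\norm{s}_2^2/2}$ for all $d$-sparse $s$;
\item the noise level
\[
\eta=\frac{\sigma}{\alpha}\sqrt{\frac{m+d\log(ep/d)}{n}}
\]
satisfies $\eta\le\delta^3$ if $\xi=0$, and $d(1+\xi\sqrt p)\eta\le\delta^3$ otherwise.
\end{enumerate}
Then, with probability at least $1-1/p$:
\begin{enumerate}
\item $\max_i\norm{\hat B_i-B_i}_2\le\varepsilon$, where $\varepsilon=C(1+\xi\sqrt p)\,\eta$;
\item if every non-zero entry of $B$ exceeds $2\varepsilon$ in magnitude, then zeroing the entries of $\hat B$ of magnitude at most $\varepsilon$ gives the sign pattern of $S$.
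\end{enumerate}
If $\Theta$ is supplied in place of $\hat\Theta$, with $\eta=0$, then $\hat B=B$ when $\xi=0$. When $\xi>0$, every column has error at most $2^{-q}$ after $q$ rounds.
\end{theorem}

There is no irrepresentability condition, and no lower bound on the singular values of $L$. The confounders appear only through $\sigma$. Assumption~\ref{a2} covers two quite different designs.

\begin{proposition}\label{prop:designs}
Let $S$ satisfy Assumption~\ref{a1} with constant $\kappa_0$. There is $\kappa\ge\kappa_0$, depending only on $\kappa_0$, such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item \emph{(Few targets per input.)} Suppose that $L=0$ and that Assumption~\ref{a2}(a) holds with constants $\kappa_0,\delta$. If each input has at most $\kappa_0$ targets and $A^TA\succeq I/\kappa_0$, then Assumption~\ref{a2} holds.
\item \emph{(Random effects.)} Fix $L$ and put $k=\lfloor\beta m/2\rfloor$. Let the entries of $\sqrt k\,A$ be independent and symmetric. Suppose that each is non-zero with a probability in $[\beta,\kappa_0\beta]$, and then has magnitude in $[1,\kappa_0]$. There are $c,C>0$, depending only on $\kappa_0$ and $\delta$, such that Assumption~\ref{a2} holds with probability at least $1-1/p$ if
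\[
\beta\le c,\qquad \beta m\ge Cd\log(ep/d),\qquad \operatorname{rank}L\le cm .
\]
\end{enumerate}
\end{proposition}

The first design is deterministic, and its effects may all have the same sign. In both designs every input may act on several outputs.

\begin{corollary}\label{cor:random}
Take the random effects of Proposition~\ref{prop:designs}(b), and assume conditions (a)--(c) of Theorem~\ref{thm:main}. There are constants $c,C,C'>0$, depending only on $\kappa_0$, such that each of the following holds with probability at least $1-3/p$.
\begin{enumerate}[(a)]
\item If $L=0$, $\beta=c$ and $m=\lceil Cd\log(ep/d)\rceil$, then
\[
\max_i\norm{\hat B_i-B_i}_2=O\left(\frac\sigma\alpha\sqrt{\frac{d\log(ep/d)}n}\right).
\]
\item Let $L$ have rank $r\ge1$. Suppose that the columns of $P$ have squared norms at most $\mu r/m$, and those of $Q$ and $QS^{-1}$ at most $\xi^2=\mu r/p$. If
\[
C\mu rd^2(d+\log p)\log p\le m\le p,\qquad \beta=C'd(\log p)/m,
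\]
then $\max_i\norm{\hat B_i-B_i}_2=O\big((\sigma/\alpha)\sqrt{\mu rm/n}\big)$.
\end{enumerate}
The implied constants depend only on $\kappa_0$.
\end{corollary}

Suppose that $\sigma/\alpha$ is bounded, and let $\theta$ be the smallest magnitude of a non-zero entry of $B$. Part (a) then recovers the signed graph from $O(d\log p)$ inputs and $O(\theta^{-2}d\log p)$ samples, however many confounders there are. It also applies with $d=p$, so that $O(p)$ inputs recover a graph with no sparsity at all.

\subsection{Lower Bounds}

The following bounds hold even for estimators that are told $A$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let $d\ge2$, $p\ge Cd$, $L=0$ and $\Sigma_Z^n\preceq I$, with fixed inputs. Let $k=\lfloor\beta m/2\rfloor\ge1$. Let the entries of $\sqrt k\,A$ be independent, equal to each of $\pm1$ with probability $\beta/2$, and zero otherwise. Consider the models \eqref{mask} in which $S$ satisfies Assumption~\ref{a1} with $\kappa=2$. Probabilities refer to both $A$ and the samples.
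\begin{enumerate}[(a)]
\item For every estimator there is such an $S$ for which, with probability at least $1/2$,
\[
\max_i\norm{\hat B_i-B_i}_2\ge c\min\left(1,\ \frac1\alpha\sqrt{\frac{d\log(p/d)}n}\right).
\]
\item Suppose that an estimator recovers the graph with probability at least $1/2$ whenever $S$ has unit diagonal and off-diagonal entries in $\{0,1/(2d)\}$. Then
\[
m\log(1+8n\alpha^2/m)\ge c\,d\log(p/d).
\]
\end{enumerate}
\end{theorem}

Part (a) matches Corollary~\ref{cor:random}(a). That corollary recovers the graphs of part (b) once $n\alpha^2/m$ is of order $d^2$. As long as this ratio is bounded by a power of $d$, no method can reduce the number of inputs by more than a factor of order $\log d$.

\section{Optimisation}

The set \eqref{body} is described by second-order cone constraints in $O(p+m)$ variables. The $\ell_\infty$ diameter of a cap is found by maximising and minimising each coordinate over it. Step 1 therefore solves $O(p^3)$ second-order cone programmes. Its final reordering is an assignment problem with weights $\log|(\hat V_l)_i|$. Step 2 solves $p$ more cone programmes, and Step 3 repeats it $O(\log(1/\eta))$ times with one singular value decomposition per round.

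The running time is thus polynomial, with an exponent that does not depend on $d$, $k$, $\kappa$ or the rank of $L$. There is no search over neighbourhoods or over sets of valid instruments. We state the proofs for exact solutions of the programmes. Step 1 needs only constant accuracy, and an error in the objective of \eqref{fine} adds a constant multiple of itself to the bound of Lemma~\ref{lem:fine}.

\section{Discussion}

Mediators and confounders play different roles in a conditional graphical model. When the direct effects of the inputs are scattered, only the mediators need to be few and diffuse. The graph can then be recovered from the regression of the outputs on the inputs. Gaussianity in \eqref{model} serves only to interpret the zeros of $S$ as conditional independences. In particular, additive measurement error on the outputs only changes $\sigma$, provided it is centred and sub-Gaussian given the inputs.

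The results have limits. Theorem~\ref{thm:main} needs every output to have direct inputs, with effects of comparable size, so it complements the estimator of \citet{FJM} and does not replace it. Its constants are very conservative, its tuning parameters are assumed known, and we have not tested the estimator numerically. We claim optimality of the rate only in the setting of Corollary~\ref{cor:random}(a). In particular, the number of inputs required with mediators may be improvable. Discrete outputs remain open, because their means are not linear in the hidden effects.

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:id}}

\emph{Part (a).} We first show that, for almost every $A$ with the given pattern, every $x\ne0$ with support $J$ and with $Sx$ $d$-sparse satisfies
\begin{equation}\label{count}
|\operatorname{supp}(Ax)|\ge|Z_J|-\min(|J|,d)+1 .
\end{equation}
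Draw the non-zero entries of $A$ as independent Gaussians. Fix $J$, a set $I$ of $d$ outputs, and a set $T\subseteq Z_J$ of $\min(|J|,d)$ inputs. The space
$\{x:\operatorname{supp}x\subseteq J,\ \operatorname{supp}(Sx)\subseteq I\}$
has dimension at most $|T|$ and does not depend on $A$. Impose the equations $(Ax)_t=0$, $t\in T$, one at a time. Suppose that the current solution space contains a vector with support exactly $J$. The next row of $A$ is independent of that space and its support meets $J$, so the dimension drops almost surely. Hence no vector with support $J$ satisfies all the equations. There are finitely many triples $(I,J,T)$, and \eqref{count} follows.

Now let $A'S'^{-1}=AS^{-1}$ for another model in the class. Put $U=S^{-1}S'$, so that $A'=AU$. Since $U$ is invertible, there is a permutation $\pi$ with $U_{\pi(j)j}\ne0$ for all $j$. If this is the only non-zero entry of $U_j$, then $A'_j$ has $|Z_{\pi(j)}|$ non-zero entries. Otherwise it has strictly more, by \eqref{count} and \eqref{hall}. So if $A'$ has no more non-zero entries than $A$, then $S'_j=c_jS_{\pi(j)}$ for all $j$, with $c_j\neq0$.

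A positive definite $M$ has $|M_{ij}|<\sqrt{M_{ii}M_{jj}}$ for $i\ne j$. If $\pi$ were not the identity, applying this to $S$ and then to $S'$ would give
\[
\prod_jS'_{jj}=\prod_j|c_jS_{j\pi(j)}|<\prod_j|c_j|S_{\pi(j)\pi(j)}=\prod_j|S'_{\pi(j)j}|<\prod_jS'_{jj}.
\]
Thus $\pi$ is the identity, and the two models have the same $B$.

For existence, put each input in each $Z_j$ independently with probability $1/2$. Hoeffding's inequality gives $\Pr(|Z_j\setminus Z_i|<m/8)\le e^{-m/32}$. If $m\ge8d+64\log p$, then with positive probability $|Z_j\setminus Z_i|\ge d$ for all $i\ne j$. This implies \eqref{hall}.

\emph{Part (b).} If $m<\log_2p$, then $Z_i=Z_j$ for some $i\ne j$. Take $S'=I+(e_ie_j^T+e_je_i^T)/2$. If $m\le d-2$, there is a $d$-sparse $u$ with at least two non-zero entries and $Au=0$. Take $S'=I+uu^T$. In both cases the support of $A'=AS'$ is contained in that of $A$, and $A'S'^{-1}=A$. The confounders of \eqref{mask} make the two conditional laws equal. \qed

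\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, $C$ denotes constants that depend only on $\kappa$ and not on $\delta$. We take $\delta$ small enough in terms of these constants. For $s\in\R^p$ we write $x=S^{-1}s$, so that $s=\sum_jx_jS_j$. A restriction such as $y_T$ is padded with zeros when necessary.

Sort the entries of a vector $y$ by decreasing magnitude and cut them into blocks of length $\ell$. The Euclidean norm of each later block is at most $\ell^{-1/2}$ times the $\ell_1$ norm of the block before it. Hence
\begin{equation}\label{blocks}
\text{the Euclidean norms of all blocks but the first sum to at most }\norm{y}_1/\sqrt\ell .
\end{equation}
In particular, a linear map of norm at most $a$ on $d$-sparse vectors is bounded by $a\nd{\cdot}$, and likewise with $k$ in place of $d$. We also have $\nd{S_j}\le2\kappa$ and
\begin{equation}\label{gap}
|S_{ij}|\le(1-\kappa^{-2})\sqrt{S_{ii}S_{jj}}\qquad(i\ne j).
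\end{equation}
The latter follows by evaluating the quadratic form of $S$ at $e_i/\sqrt{S_{ii}}\pm e_j/\sqrt{S_{jj}}$.

\subsection{Sampling error and properties of $\Phi$}

Let $E=\hat\Theta-\Theta$. For a unit vector $y\in\R^m$ and a $d$-sparse unit vector $s$, the variable $y^TEs$ is a weighted sum of the independent variables $\langle s,\zeta\rangle$. It is sub-Gaussian with variance proxy
$\sigma^2y^T(\Sigma_Z^n)^{-1}y/(n\alpha^2)\le\kappa\sigma^2/(n\alpha^2)$.
Take a union bound over $1/4$-nets, which contain at most $9^{m+d}\binom pd$ pairs $(y,s)$. Since $d\log(ep/d)\ge\log p$, with probability at least $1-1/p$ we obtain
\begin{equation}\label{noise}
\norm{Es}_2\le C\eta\nd{s}\le\delta\nd{s}\quad\text{for all }s,
\qquad\text{and hence}\qquad \norm{E}_2\le\norm{E}_F\le C\sqrt p\,\eta .
\end{equation}
The rest of the proof is deterministic on this event. Call $\hat P$ \emph{admissible} if
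\[
\norm{(I-P)\hat P}_2\le\delta\qquad\text{and}\qquad\xi\sqrt d\,\norm{(I-\hat P)L}_2\le\delta .
\]
When $L=0$, the choice $\hat P=0$ is admissible. Lemmas~\ref{lem:phi}--\ref{lem:fine} assume that $\hat P$ is admissible.

\begin{lemma}\label{lem:phi}
For all $s,y,j$, all integers $K\ge1$ and all $|T|\le Kk$,
\begin{gather}
\norm{\hat Py}_2\le2\delta\nk{y},\label{p0}\\
\kappa^{-1}\norm{s}_2-C\delta\nd{s}\le\norm{\Phi s}_2\le2\kappa\nd{s},\label{p1}\\
\norm{\Phi S_j-A_j}_2\le C\delta,\label{p2}\\
\norm{(\Phi s)_T}_2\le C\sqrt K\left(\sqrt{\norm{x}_\infty\norm{x}_2}+\delta\nd{s}\right),\label{p3}\\
\norm{(\Phi s)_{Z_j}-x_jA_j}_2\le C\omega\nd{s}.\label{p4}
\end{gather}
\end{lemma}

\begin{proof}
For $k$-sparse $y$ we have $\norm{\hat Py}_2\le\norm{Py}_2+\norm{\hat P(I-P)y}_2\le2\delta\norm{y}_2$. This gives \eqref{p0}. By transposition it also gives $\norm{(\hat Py)_T}_2\le2\delta\norm{y}_2$ for all $y$ and $|T|\le k$.

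Since $L=LQ$, we have $\norm{(I-\hat P)LS^{-1}s}_2\le\norm{(I-\hat P)L}_2\,\xi\norm{s}_1\le\delta\nd{s}$. Together with \eqref{noise}, this yields
\[
\norm{\Phi s-(I-\hat P)Ax}_2\le2\delta\nd{s}.
\]
Moreover $\norm{(I-\hat P)y}_2\ge\norm{(I-P)(I-\hat P)y}_2\ge\norm{(I-P)y}_2-\delta\norm{y}_2$. Now \eqref{p1} follows from Assumption~\ref{a2}(b), and \eqref{p2} from $\nk{A_j}\le C$. For \eqref{p3}, split $T$ into $K$ sets of size at most $k$ and use Assumption~\ref{a2}(b) and (c).

For \eqref{p4}, take $\nd{s}=1$ and $\tau=\delta^{1/3}$. Let $J=\{i:|x_i|>\tau\}\cup\{j\}$, so that $\norm{x_J}_1\le C/\tau$. The vector $s'=s-Sx_J$ has $\nd{s'}\le C/\tau$ and $\norm{S^{-1}s'}_\infty\le\tau$. By \eqref{p3},
$\norm{(\Phi s')_{Z_j}}_2\le C(\sqrt\tau+\delta/\tau)$.
By \eqref{p2}, $\Phi Sx_J$ is within $C\delta/\tau$ of $Ax_J$. Finally, $\norm{(A_i)_{Z_j}}_2\le\kappa\sqrt\delta$ for $i\ne j$. The total error is at most $C(\sqrt\tau+\sqrt\delta/\tau)\le C\omega$.
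\end{proof}

\subsection{Analysis of Step 1}

Let $w_j=\norm{A_j}_1/\sqrt k\in[1,\kappa^2]$ and $V_j=S_j/w_j$. Say that a set of inputs $R$ \emph{marks} output $j$ if
\[
|R|\le64\kappa^8k,\qquad|Z_j\setminus R|\le\omega k,\qquad|Z_i\cap R|\le\omega k\ \text{ for all } i\ne j .
\]

\begin{lemma}\label{lem:body}
Suppose that $R_1,\dots,R_{l-1}$ mark distinct outputs, where $l\le p$. Let $U$ be the set of the other outputs, and let $\mathcal P=\operatorname{conv}\{\pm V_j:j\in U\}$. Then $\mathcal P\subseteq\mathcal B$, and every point of $\mathcal B$ is within Euclidean distance $\rho$ of $\mathcal P$.
\end{lemma}

\begin{proof}
For $j\in U$ we have $\nd{V_j}\le2\kappa$ and $\norm{\Phi V_j-A_j/w_j}_2\le C\delta\le\omega$. Also $\norm{(\Phi V_j)_{R_{l'}}}_2\le\kappa\sqrt\omega+C\delta\le\omega^{1/3}$. Hence $\mathcal P\subseteq\mathcal B$.

Conversely, let $s\in\mathcal B$, and let $y$ attain the minimum in \eqref{body}. Put $\tau=\omega^{1/4}$ and $J=\{j:|x_j|>\tau\}$, so that $|J|\le C/\sqrt\omega$. If $R_{l'}$ marks $j$, then $\norm{(A_j)_{R_{l'}}}_2\ge\sqrt{1-\omega}$. Then \eqref{p4} and \eqref{body} give $|x_j|\le2\omega^{1/3}\le\tau$. Thus $J\subseteq U$.

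We first bound the large coordinates. The sets $Z'_j=Z_j\setminus Z_{J\setminus\{j\}}$, $j\in J$, are disjoint, and $|Z_j\setminus Z_j'|\le|J|\delta k\le C\omega k$. By \eqref{p4}, $\norm{y_{Z_j}-x_jA_j}_2\le C\omega$. The Cauchy--Schwarz inequality then gives
$\norm{y_{Z'_j}}_1\ge\sqrt k\,(w_j|x_j|-C\omega)$.
Summing over $J$ and using $\norm{y}_1\le\sqrt k$, we get
\[
\sum_{j\in J}w_j|x_j|\le1+C\sqrt\omega\le2 .
\]
So $Sx_J=\sum_{j\in J}w_jx_jV_j$ is within $C\sqrt\omega$ of $\mathcal P$.

It remains to bound $s'=s-Sx_J$. We have $\nd{s'}\le C$ and $\norm{S^{-1}s'}_\infty\le\tau$. The vector $\Phi s'$ is within $C\omega$ of $y'=y-Ax_J$, and $\norm{y'}_1\le3\sqrt k$. Let $K=\lceil\tau^{-1/2}\rceil$, and let $T$ index the $\min(Kk,m)$ largest entries of $y'$ in magnitude. Using \eqref{p3} on $T$ and \eqref{blocks} off $T$,
\[
\norm{\Phi s'}_2\le C\sqrt K(\sqrt\tau+\delta)+3/\sqrt K+C\omega\le C\tau^{1/4}.
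\]
By \eqref{p1}, $\norm{s'}_2\le C\tau^{1/4}$. The distance from $s$ to $\mathcal P$ is therefore at most $C\delta^{1/96}\le\rho$.
\end{proof}

\begin{lemma}\label{lem:mark}
At the end of Step 1, $R_i$ marks $i$ for every output $i$.
\end{lemma}

\begin{proof}
We argue by induction on $l$, in the setting of Lemma~\ref{lem:body}.

\emph{Some cap is small.} Let $i\in U$ maximise $\sqrt{S_{ii}}/w_i$, and put $a=S_{ii}/w_i\ge\kappa^{-3}$. This is the $i$th coordinate of $V_i$. For $j\in U\setminus\{i\}$, \eqref{gap} gives
\[
|(V_j)_i|\le(1-\kappa^{-2})\sqrt{S_{ii}}\,\sqrt{S_{jj}}/w_j\le(1-\kappa^{-2})a .
\]
Any $s\in\mathcal F_i$ has $s_i\ge a-\rho$. It is within $\rho$ of a convex combination of vertices of $\mathcal P$ whose $i$th coordinate is at least $a-2\rho$. That combination gives total weight at most $2\kappa^2\rho/a$ to the vertices other than $V_i$. Hence $\mathcal F_i$ has Euclidean diameter at most $C\rho$.

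\emph{The selected point is near a vertex.} The selected cap therefore has $\ell_\infty$ diameter at most $C\rho$. Every cap contains a vertex of $\mathcal P$, because the maxima of a coordinate over $\mathcal P$ and over $\mathcal B$ differ by at most $\rho$. Let $v$ be a vertex in the selected cap, and let $v'\in\mathcal P$ be within $\rho$ of $\hat V_l$. Then $v'-v=Sz$ with $\norm{z}_1\le2$, and
\[
\kappa^{-1}\norm{z}_2^2\le z^TSz\le2\norm{v'-v}_\infty\le C\rho .
\]
So $\hat V_l$ is within $C\sqrt\rho$ of $\pm V_j$ for some $j\in U$.

\emph{The set $R_l$ marks $j$.} Let $x=S^{-1}\hat V_l$, which is within $C\sqrt\rho$ of $\pm e_j/w_j$. The non-zero entries of $x_jA_j$ have magnitude at least $3/(4\kappa^2\sqrt k)$. For $i\ne j$, the entries of $x_iA_i$ have magnitude at most $1/(4\kappa^2\sqrt k)$. By \eqref{p4}, the sets $Z_j\setminus R_l$ and $Z_i\cap R_l$ each have at most $C\omega^2k\le\omega k$ elements. By \eqref{p1}, $|R_l|\le4\kappa^4k\norm{\Phi\hat V_l}_2^2\le64\kappa^8k$. None of these bounds depends on $l$, so errors do not accumulate and the induction is complete.

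\emph{The labels are correct.} Let $\hat V^{(j)}$ be the computed vector near $\pm V_j$. By \eqref{gap}, the ratio $w_j|\hat V^{(j)}_i|/\sqrt{S_{ii}S_{jj}}$ is at least $1-C\sqrt\rho$ if $i=j$, and at most $1-\kappa^{-2}+C\sqrt\rho$ otherwise. The normalising factors have the same product for every ordering. The correct ordering is therefore the unique maximiser.
\end{proof}

\subsection{Analysis of Step 2}

\begin{lemma}\label{lem:fine}
There is $\lambda>0$, depending only on $\kappa$, such that if $R_i$ marks $i$, then
\[
\norm{\hat B_i-B_i}_2+\norm{\hat G_i-G_i}_2\le C\left(\xi\norm{(I-\hat P)L}_2+\eta\right).
\]
\end{lemma}

\begin{proof}
Let $\nu=\norm{(I-\hat P)(\hat\Theta B_i-G_i)}_2$. Since $\hat\Theta B_i-G_i=LQ_i/S_{ii}+EB_i$, we have $\nu\le C(\xi\norm{(I-\hat P)L}_2+\eta)$. Write $R=R_i$, $u=\hat B_i-B_i$ and $v=\hat G_i-G_i$, and set
\[
N=\norm{\Phi u-(I-\hat P)v}_2+\norm{v_{R^c}}_1/\sqrt k,\qquad M=N+\nd{u}.
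\]
Compare the objective \eqref{fine} at its minimiser and at $(B_i,G_i)$. The vector $B_i$ is $d$-sparse and $(G_i)_{R^c}$ is $\omega k$-sparse, so the triangle inequality gives
\begin{equation}\label{basic}
N+\lambda\nd{u}\le2\nu+2\sqrt\omega\norm{v}_2+3\lambda\norm{u}_2 .
\end{equation}
Since $|R|\le Ck$, we have $\nk{v}\le C\norm{v}_2+N$. By \eqref{p0} and \eqref{p1}, $\norm{v}_2\le CM+2\delta\nk{v}$. It follows that
\begin{equation}\label{vbound}
\nk{v}\le CM,\qquad\norm{\Phi u-v}_2\le N+C\delta M .
\end{equation}

We now bound $\norm{u}_2$. Put $x=S^{-1}u$, $x'=x-x_ie_i$ and $u'=Sx'=u-x_iS_i$. Then $\nd{u'}\le CM$. The constraint in \eqref{fine} gives $u_i=0$, so $x_i=-u'_i/S_{ii}$ and $\norm{u}_2\le C\norm{x'}_2$.

For $j\ne i$, the set $Z_j\setminus R$ has between $k/2$ and $\kappa k$ elements. Taking $\ell_1$ norms on this set in \eqref{p4} and \eqref{vbound} gives
\[
|x_j|\sqrt k/2\le\norm{v_{R^c}}_1+C\sqrt k\,(N+\omega M).
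\]
Hence $\norm{x'}_\infty\le C(N+\omega M)$.

Let $T$ consist of $R$ and the indices of the $k$ largest entries of $v_{R^c}$ in magnitude. By \eqref{blocks}, $\norm{v_{T^c}}_2\le N$. By \eqref{p2}, $\norm{(\Phi S_i)_{R^c}}_2\le C\sqrt\omega$. With \eqref{vbound}, these give $\norm{(\Phi u')_{T^c}}_2\le2N+C\sqrt\omega M$. Apply \eqref{p3} on $T$, and then the lower bound in \eqref{p1}:
\[
\norm{x'}_2\le C(N+\sqrt\omega M)+C\sqrt{\norm{x'}_\infty\norm{x'}_2}.
\]
The last term is at most $\norm{x'}_2/2+C\norm{x'}_\infty$. Therefore $\norm{u}_2\le C_*(N+\sqrt\omega M)$, where $C_*\ge1$ depends on neither $\lambda$ nor $\delta$.

Take $\lambda=1/(6C_*)$. Then \eqref{basic} and \eqref{vbound} give
\[
\lambda M\le N/2+\lambda\nd{u}\le2\nu+C\sqrt\omega M .
\]
For small $\delta$ we conclude that $M\le C\nu$, and \eqref{vbound} gives $\norm{v}_2\le C\nu$. The same argument bounds every feasible point whose objective is at most that of $(B_i,G_i)$, so a minimiser exists.
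\end{proof}

\subsection{Analysis of Step 3 and conclusion}

If $\xi=0$, Lemmas~\ref{lem:mark} and~\ref{lem:fine} with $\hat P=0$ give the error bound. Suppose that $\xi>0$. We show by induction that $\varepsilon_{q-1}\le1/d$ and that
\begin{equation}\label{inv}
\norm{W_q-LH}_2\le\Delta_q\quad\text{for some invertible $H$ with }\norm{H^{-1}}_2\le2\kappa .
\end{equation}
We use the fact that $\norm{M}_2^2$ is at most the largest absolute row sum of $M$ times the largest absolute column sum. It gives $\norm{A}_2\le C\sqrt b$. Since $g\varepsilon_0\ge\sqrt b$, \eqref{inv} holds for $q=1$ with $H=S^{-1}$, provided $C_1$ is large.

Assume the claim for $q$. We have $\norm{(I-P)W_q}_2\le\Delta_q$, and the singular values retained in $\hat P$ exceed $\Delta_q/\delta$. Hence $\norm{(I-P)\hat P}_2\le\delta$. The discarded singular values are at most $\Delta_q/\delta$, so
\[
\norm{(I-\hat P)L}_2\le2\kappa(\Delta_q/\delta+\Delta_q)\le4\kappa\Delta_q/\delta .
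\]
Assumption~\ref{a3} and condition (c) give $\xi\Delta_q\le2C_1\delta^3/d$. So $\hat P$ is admissible for small $\delta$. Lemma~\ref{lem:mark} applies in the first round, and Lemma~\ref{lem:fine} applies in every round. For $C_2$ large, all columns of $\hat B-B$ and $\hat G-G$ have norm at most $\varepsilon_q$. Moreover $\varepsilon_q\le C_2(2C_1+1)\delta^2/d\le1/(4\kappa^2d)$.

After thresholding, $\bar B-B$ and $\bar G-G$ are supported within the supports of $S$ and $A$, and their entries are at most $2\varepsilon_q$ in magnitude. Thus
\[
\norm{\bar B-B}_2\le2d\varepsilon_q,\qquad\norm{\bar G-G}_2\le2\sqrt{\kappa kb}\,\varepsilon_q .
\]
Put $H=S^{-1}\bar B$. The matrix $S^{-1}B$ is diagonal with entries $1/S_{jj}\ge1/\kappa$, so $\norm{H^{-1}}_2\le2\kappa$. Since $AS^{-1}B=G$,
\[
W_{q+1}-LH=AS^{-1}(\bar B-B)-(\bar G-G)+E\bar B .
\]
This has norm at most $C(g\varepsilon_q+\sqrt p\,\eta)$, where $C$ does not depend on $C_1$ or $C_2$. Taking $C_1\ge C$ completes the induction.

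By \eqref{schedule} and $\xi g\le\delta^3$,
\[
\varepsilon_q\le\tfrac12\varepsilon_{q-1}+C(1+\xi\sqrt p)\eta/\delta,
\qquad\text{so}\qquad
\varepsilon_q\le2^{-q}+C(1+\xi\sqrt p)\eta/\delta .
\]
Now fix $\delta$ in terms of $\kappa$. The error bound follows after $\lceil\log_2(1/\eta)\rceil$ rounds, and sign recovery follows from it. If $\hat\Theta=\Theta$, then \eqref{noise} holds with $\eta=0$, which gives the last assertion of the theorem. \qed

\section{Proofs of Proposition~\ref{prop:designs} and Corollary~\ref{cor:random}}

\emph{Proposition~\ref{prop:designs}(a).} The row and column sums of $A$ bound $\norm{A}_2$ in terms of $\kappa_0$. With $A^TA\succeq I/\kappa_0$, this gives Assumption~\ref{a2}(b). Each entry of $Ax$ is at most $\kappa_0^2\norm{x}_\infty/\sqrt k$ in magnitude, which gives Assumption~\ref{a2}(c).

\emph{Proposition~\ref{prop:designs}(b).} Below, $c_0$ and $C_0$ depend only on $\kappa_0$. The mean of $|Z_j|$ lies in $[\beta m,\kappa_0\beta m]$, and that of $|Z_i\cap Z_j|$ is at most $\kappa_0^2\beta^2m$. Chernoff's bounds give Assumption~\ref{a2}(a) with probability at least $1-1/(2p)$, once $\beta$ is small and $\beta m/\log p$ is large.

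Fix $\epsilon\in(0,1/4)$ and a vector $x$ with $\norm{x}_2\le\kappa_0$. Put $y_t=\sqrt k(Ax)_t$ and $\vartheta=\norm{x}_\infty\norm{x}_2+\sqrt\beta$. The $y_t$ are independent, and
\[
\beta\norm{x}_2^2\le\E y_t^2\le C_0\beta,\qquad
\E y_t^4\le C_0\beta\vartheta^2,\qquad
\E y_t^{2\ell}\le\beta\,C_0^\ell\,\ell!\quad(\ell\ge1).
\]
For the last bound, expand the power. Only monomials with even exponents contribute. Each is at most $\kappa_0\beta$ times its value when the entries of $\sqrt kA$ are replaced by $\kappa_0$ times random signs, and Khintchine's inequality finishes the calculation.

By Bernstein's inequality \citep[Theorem 2.10]{BLM}, for any function with $0\le\phi(y)\le y^2$, the sum $k^{-1}\sum_t\phi(y_t)$ is within $\epsilon$ of its mean, except with probability $2e^{-c_0\epsilon^2k}$. Apply this to $\phi(y)=y^2$, and to $\phi(y)=y^2\mathbf 1\{y^2>\vartheta\}\le y^4/\vartheta$. We obtain
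\begin{equation}\label{net1}
\norm{x}_2^2-\epsilon\le\norm{Ax}_2^2\le C_0,\qquad
\max_{|T|\le k}\norm{(Ax)_T}_2^2\le C_0\vartheta+\epsilon .
\end{equation}
Next, $\E\norm{PAx}_2^2\le C_0\operatorname{rank}(L)/m$, which is at most $\epsilon^2$ if $c$ is small. The quantity $\norm{PAx}_2$ is a convex, $(\kappa_0/\sqrt k)$-Lipschitz function of the bounded independent entries of $\sqrt kA$. Such a function has a sub-Gaussian upper tail \citep[Theorem 6.10]{BLM}. So, except with probability $e^{-c_0\epsilon^2k}$,
\begin{equation}\label{net2}
\norm{PAx}_2\le2\epsilon .
\end{equation}

Let $D=\min(p,\lceil d/\epsilon^2\rceil)$. Choose an $\epsilon$-net of the unit ball of each $D$-dimensional coordinate subspace, and let $\mathcal S$ be their union. Then $\log|\mathcal S|\le C_\epsilon d\log(ep/d)$. If $k/(d\log(ep/d))$ is large, then with probability at least $1-1/(2p)$ the bounds \eqref{net1} and \eqref{net2} hold for all $x\in S^{-1}\mathcal S$. The usual net argument shows that $AS^{-1}$ has norm at most $C_0$ on $D$-sparse vectors.

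Now let $\nd{s}=1$. Approximate the $D$ largest entries of $s$ by some $s^\circ\in\mathcal S$. By \eqref{blocks}, $s-s^\circ$ is a sum of $D$-sparse vectors whose norms total at most $2\epsilon$. Hence $\norm{s-s^\circ}_2\le2\epsilon$ and $\norm{AS^{-1}(s-s^\circ)}_2\le C_0\epsilon$. For $x=S^{-1}s$ and $|T|\le k$, it follows that
\begin{gather*}
\norm{Ax}_2\le C_0,\qquad
\norm{(I-P)Ax}_2\ge\norm{s}_2/\kappa_0-C_0\sqrt\epsilon,\\
\norm{(Ax)_T}_2^2\le C_0\norm{x}_\infty\norm{x}_2+C_0(\epsilon+\sqrt\beta).
\end{gather*}
Choose $\kappa$ in terms of $\kappa_0$, and then choose $\epsilon$ and $c$ in terms of $\kappa_0$ and $\delta$. Homogeneity in $s$ gives Assumption~\ref{a2}(b) and (c). \qed

\medskip
\emph{Corollary~\ref{cor:random}.} Take $\kappa$ from Proposition~\ref{prop:designs} and $\delta$ from Theorem~\ref{thm:main}. Part (a) is then immediate. In part (b), choose $C'$ large and then $C$ large in terms of $C'$. Since $\mu\ge1$, Proposition~\ref{prop:designs}(b) applies, with $k$ of order $d\log p$. For $k$-sparse $y$,
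\[
\norm{Py}_2^2\le(k\mu r/m)\norm{y}_2^2\le\delta^2\norm{y}_2^2 .
\]
Since $\beta p\ge\beta m\ge C'\log p$, Chernoff's bound allows $b=2\kappa_0\beta p$ with probability at least $1-1/p$. Then $\xi^2g^2\le4\kappa_0\mu r\beta(d^2+k)\le\delta^6$. So Assumption~\ref{a3} holds, and Theorem~\ref{thm:main} gives the bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Fano's inequality in the following form. If $S$ is uniform on $N$ values and can be guessed with probability at least $1/2$, then its mutual information $\mathcal I$ with the data, given $A$, is at least $\frac12\log N-\log2$. For every fixed matrix $M$,
\begin{equation}\label{energy}
\E\norm{AM}_F^2=(\beta m/k)\norm{M}_F^2\le4\norm{M}_F^2 .
\end{equation}

\emph{Part (a).} Let $S=I+e_1u^T+ue_1^T$. Here $u_1=0$, and $u$ has $d-1$ non-zero entries equal to $\epsilon/\sqrt{d-1}$, with $\epsilon\le1/2$. Then Assumption~\ref{a1} holds with $\kappa=2$, and $B_1=e_1+u$. The Varshamov--Gilbert bound for sparse vectors gives $N$ such vectors at mutual distance at least $\epsilon/2$, with $\log N\ge c\,d\log(p/d)$. By \eqref{mask} and \eqref{energy}, the expected Kullback--Leibler divergence from the model with $S=I$ is at most
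\[
\frac{n\alpha^2}4\,\E\norm{A(S^{-1}-I)}_F^2\le n\alpha^2\norm{S^{-1}-I}_F^2\le8n\alpha^2\epsilon^2 .
\]
This bounds $\mathcal I$. Let $\epsilon^2$ be a small multiple of $\min\{1,d\log(p/d)/(n\alpha^2)\}$. An error below $\epsilon/4$ would identify $u$, so Fano's inequality gives the claim.

\emph{Part (b).} Form $d$ disjoint groups of $\ell=\lfloor p/d\rfloor$ outputs, and join each pair of groups by a perfect matching. This gives $N=(\ell!)^{d(d-1)/2}$ graphs of maximum degree $d-1$, and $\log N\ge c\,pd\log(p/d)$. With unit diagonal and weights $1/(2d)$, the eigenvalues of $S$ lie in $[1/2,3/2]$.

The $n\times p$ matrix of outputs is its conditional mean plus independent $\mathcal N(0,2)$ entries. That mean lies in a fixed space of dimension at most $mp$. By \eqref{energy}, its expected squared Frobenius norm is at most $16n\alpha^2p$. The capacity bound for the Gaussian channel and Jensen's inequality give
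\[
\mathcal I\le\frac{mp}2\log\left(1+\frac{8n\alpha^2}m\right).
\]
Fano's inequality completes the proof. \qed

\end{document}
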